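# DRAM: A short proof of ergodicity for bounded targets with bounded support

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the ergodic theorem of Haario, Laine, Mira and Saksman for the delayed rejection adaptive Metropolis algorithm. The hypotheses are the original ones: the target density is bounded and has bounded support, and the adapted covariance is regularized by a positive multiple of the identity. The conclusion is the strong law of large numbers for every bounded measurable function. The proof uses no mixingales, no coupling and no Poisson equation. It also needs no estimate of how the transition kernel varies with the covariance, and so it treats any fixed number of delayed rejection stages at once.

**Keywords** Adaptive Markov chain Monte Carlo · Adaptive Metropolis · Delayed rejection · Strong law of large numbers

## 1 Introduction and motivation

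An adaptive Markov chain Monte Carlo sampler chooses each transition kernel in the light of its own past. The output is then not a Markov chain, and its averages may have the wrong limit even though every kernel preserves the target $\pi$. Consistency therefore has to be proved.

The DRAM algorithm of Haario et al. (2006) joins delayed rejection (DR) (Tierney and Mira, 1999; Mira, 2001) to the adaptive Metropolis (AM) rule (Haario et al., 2001). Theorem 4 of Haario et al. (2006) states that, if $\pi$ is bounded and has bounded support, DRAM averages of bounded measurable functions converge almost surely to their expectations under $\pi$. The proof is written for two stages and has two parts. One is a general limit theorem of Haario et al. (2001), which rests on mixingales. The other, Lemmas 1 and 2 of the 2006 paper, differentiates the DR kernel to show that it is Lipschitz in the proposal covariance, in total variation and uniformly in the current state.

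There are now several alternatives to the first part. Andrieu and Moulines (2006) use the Poisson equation, and Roberts and Rosenthal (2007) obtain a weak law by coupling. The simplest route to the strong law that we know is that of Laitinen and Vihola (2024). They solve the Poisson equation for each kernel, bound the difference of two solutions by the uniform total variation distance of the kernels, and apply a martingale decomposition (their Theorem 3, Lemma 8 and Theorem 9). To apply their result to DRAM one still needs the second part. Continuity and compactness can replace the kernel estimate when the densities are also continuous in the state (Roberts and Rosenthal, 2007; Chotard, 2026), but here $\pi$ is only measurable.

The proof below removes the Poisson equation, its perturbation bound and the kernel estimate. We show that applying the current kernel to a test function does not change its long-run average, while applying it many times makes the function nearly constant. This device is due to Breiman (1960), for homogeneous Feller chains on compact spaces. A related use of the martingale law of large numbers appears in stochastic approximation (Borkar, 2006). Our addition is a way to dispose of the error caused by adaptation. The long-run fraction of time spent in a set is at most a constant times its volume. Hence the error is bounded by an *integral* over the state instead of a supremum, and dominated convergence makes it vanish.

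Sections 2 and 3 define the algorithm, Section 4 contains the whole proof, and Section 5 comments on its scope.

## 2 Delayed rejection

Throughout, $S\subset\mathbb R^d$ is a bounded Borel set and $\pi$ is a bounded probability density on $\mathbb R^d$ that vanishes outside $S$. The corresponding measure is also written $\pi$.

Fix the number of stages $m\ge1$ and positive scale factors $\gamma_1=1,\gamma_2,\dots,\gamma_m$. Given a positive definite matrix $C$, let $q_i$ be the density of $N(0,\gamma_iC)$. From the state $x_0$, stage $i$ draws a candidate $x_i$ with density $q_i(\,\cdot-x_0)$. The sampler moves to the first candidate that is accepted, and stays at $x_0$ if all $m$ are rejected.

For a path $w=(x_0,\dots,x_i)$ let $w^*=(x_i,\dots,x_0)$ be its reversal, and define recursively

$$
D(x_0,x_1)=\pi(x_0)\,q_1(x_1-x_0),\qquad
D(w,y)=\bigl(D(w)-D(w^*)\bigr)^+q_{i+1}(y-x_0). \tag{1}
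$$

The candidate $x_i$ is accepted with probability $\alpha(w)=1\wedge D(w^*)/D(w)$. Since $D(w)(1-\alpha(w))=(D(w)-D(w^*))^+$, this is the rule of Mira (2001), given as formula (3) in Haario et al. (2006). By induction,

$$
0\le D(w)\le\pi(x_0)\prod_{j=1}^i q_j(x_j-x_0). \tag{2}
$$

If $\pi(x_0)>0$, then $D(w)/\pi(x_0)$ is the density of reaching stage $i$ and having drawn $x_1,\dots,x_i$. In particular, paths with $D(w)=0$ almost surely do not occur. Multiplying by $\alpha(w)$ and summing over the stages, we find that the density $p_C(x,y)$ of an accepted move from $x$ to $y$ satisfies

$$
\pi(x)\,p_C(x,y)=\sum_{i=1}^m\int_{(\mathbb R^d)^{i-1}}D(x,z,y)\wedge D(y,z^*,x)\,dz. \tag{3}
$$

The term $i=1$ has no integral and equals $q_1(y-x)\,(\pi(x)\wedge\pi(y))$. By (2), the right side vanishes if $\pi(x)\pi(y)=0$, so no move leaves $S$.

At points $x\in S$ with $\pi(x)=0$ we follow formulas (8), (10) and (11) of Haario et al. (2006): the sampler moves to the first candidate if it lies in $S$, and otherwise stays. Then $p_C(x,y)=q_1(y-x)$ for $y\in S$, and (3) still holds. In all cases the DR kernel acts on bounded measurable functions on $S$ by

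$$
P_Cg(x)=\int_S p_C(x,y)g(y)\,dy+\Bigl(1-\int_S p_C(x,y)\,dy\Bigr)g(x). \tag{4}
$$

## 3 DRAM: Adapting the covariance

Fix $s_d>0$, $\varepsilon>0$, an integer $n_0\ge1$ and a positive definite matrix $C_0$. The AM rule sets $C_n=C_0$ for $n\le n_0$. For $n>n_0$ it uses the regularized empirical covariance

$$
C_n=s_d\,\frac n{n-1}\bigl(V_n-U_nU_n^T\bigr)+s_d\,\varepsilon I_d,\qquad
U_n=\frac1n\sum_{i=0}^{n-1}X_i,\quad V_n=\frac1n\sum_{i=0}^{n-1}X_iX_i^T. \tag{5}
$$

DRAM starts from any $X_0\in S$, possibly random, and for $n\ge1$ draws $X_n$ according to

$$
\mathbb P(X_n\in A\mid X_0,\dots,X_{n-1})=P_{C_n}(X_{n-1},A). \tag{6}
$$

## 4 Ergodicity of DRAM

We first read three properties off formula (3). The first is the known invariance of $\pi$ under DR (Tierney and Mira, 1999; Mira, 2001), and the lower bound in the second is the minorization used by Haario et al. (2001, 2006).

**Lemma 1.** *Let $\mathcal K$ be a compact set of positive definite matrices. There are constants $\delta\in(0,1]$ and $M<\infty$ such that:*

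(i) *$\pi P_C=\pi$ for all $C\in\mathcal K$;*

(ii) *$\delta\pi(y)\le p_C(x,y)\le M$ for all $x,y\in S$ and $C\in\mathcal K$;*

(iii) *$p_C(x,y)$ is measurable in $(C,x,y)$, and continuous in $C\in\mathcal K$ for each fixed $x,y\in S$.*

**Proof:** The substitution $z\mapsto z^*$ shows that (3) is symmetric in $x$ and $y$. This is detailed balance, and it gives (i).

Keeping only the first term of (3) for the lower bound, and using (2) for the upper bound, we get

$$
q_1(y-x)\,\frac{\pi(y)}{\sup\pi}\le p_C(x,y)\le\sum_{i=1}^m q_i(y-x).
$$

These inequalities also hold when $\pi(x)=0$. As $S$ is bounded and $\mathcal K$ is compact, they give (ii).

By (1), the integrands in (3) are jointly measurable and continuous in $C$. By (2), they are dominated by a Gaussian function of $z$ that does not depend on $C\in\mathcal K$. Fubini's theorem and dominated convergence give (iii) where $\pi(x)>0$. Elsewhere $p_C(x,y)=q_1(y-x)$, and (iii) is immediate. □

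Nothing else about delayed rejection will be used.

**Theorem 2.** *Let $\mathcal K$ be a compact subset of a Euclidean space, and let $P_C$, $C\in\mathcal K$, be Markov kernels on $S$ of the form* (4) *that satisfy* (i)–(iii). *Let $(X_n)$ satisfy* (6), *where each $C_n\in\mathcal K$ is a measurable function of $X_0,\dots,X_{n-1}$, and suppose that $\|C_{n+1}-C_n\|\to0$ almost surely. Then, for every bounded measurable $f:S\to\mathbb R$,*

$$
\lim_{N\to\infty}\frac1{N+1}\sum_{n=0}^N f(X_n)=\int_S f\,d\pi\qquad\text{almost surely.} \tag{7}
$$

**Proof:** For a bounded real sequence put $\langle a_n\rangle=\limsup_N\frac1N\sum_{n=1}^Na_n$. This number is unchanged if we shift the index or add a sequence whose averages tend to zero.

Let $g_C(x)$ be bounded and measurable in $(C,x)$. By (6), the variables $g_{C_n}(X_n)-P_{C_n}g_{C_n}(X_{n-1})$ are bounded martingale differences, so their averages tend to zero almost surely. (By orthogonality the $N$th average has second moment $O(1/N)$. The Borel–Cantelli lemma gives convergence along the squares, and boundedness fills the gaps.) After a shift of the index,

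$$
\langle g_{C_n}(X_n)\rangle=\langle P_{C_{n+1}}g_{C_{n+1}}(X_n)\rangle\qquad\text{almost surely.} \tag{8}
$$

We use (8) only countably often, and omit "almost surely" from now on.

*Step 1: time averages are bounded by integrals.* Let $h\ge0$ be bounded and measurable on $S$. By (4) and (ii), $P_Ch\le M\int_Sh\,dx+(1-\delta)h$. Thus (8) gives $\langle h(X_n)\rangle\le M\int_Sh\,dx+(1-\delta)\langle h(X_n)\rangle$, that is,

$$
\langle h(X_n)\rangle\le\frac M\delta\int_Sh\,dx. \tag{9}
$$

*Step 2: one update of the parameter does not matter.* Suppose that $g_C(x)$ is also continuous in $C$ for each $x$, and put

$$
h_j(x)=\sup\bigl\{|g_C(x)-g_{C'}(x)|:\ C,C'\in\mathcal K,\ \|C-C'\|<1/j\bigr\}.
$$

The functions $h_j$ are uniformly bounded. They are measurable because $C$ and $C'$ may be restricted to a countable dense set, and they tend to zero pointwise because $\mathcal K$ is compact. For each $j$ we have $\|C_{n+1}-C_n\|<1/j$ for all large $n$, so by (9)

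$$
\bigl\langle|g_{C_{n+1}}(X_n)-g_{C_n}(X_n)|\bigr\rangle\le\langle h_j(X_n)\rangle\le\frac M\delta\int_Sh_j\,dx.
$$

Since $S$ has finite volume, the right side tends to zero as $j\to\infty$. Therefore

$$
\langle g_{C_{n+1}}(X_n)\rangle=\langle g_{C_n}(X_n)\rangle. \tag{10}
$$

*Step 3: iteration.* We may assume that $\int f\,d\pi=0$. By (4), (ii), (iii) and dominated convergence, induction on $k$ shows that $P_C^kf(x)$ is bounded, measurable in $(C,x)$ and continuous in $C$. Hence (8) and (10) give

$$
\langle P_{C_n}^kf(X_n)\rangle=\langle P_{C_{n+1}}^{k+1}f(X_n)\rangle=\langle P_{C_n}^{k+1}f(X_n)\rangle,\qquad k\ge0.
$$

By (i), $P_C^kf$ has mean zero under $\pi$. So $P_C^{k+1}f(x)$ is the integral of $P_C^kf$ against $P_C(x,\cdot)-\delta\pi$, which by (ii) is a nonnegative measure of mass $1-\delta$. It follows that $|P_C^kf|\le(1-\delta)^k\sup|f|$, and

$$
\langle f(X_n)\rangle=\langle P_{C_n}^kf(X_n)\rangle\le(1-\delta)^k\sup|f|\qquad\text{for every }k\ge1.
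$$

Thus $\langle f(X_n)\rangle\le0$. The same holds for $-f$, which proves (7). □

We can now deduce Theorem 4 of Haario et al. (2006).

**Theorem 3.** *Let $\pi$ be a bounded probability density that vanishes outside a bounded Borel set $S\subset\mathbb R^d$. Then the DRAM process of Section 3, with $\varepsilon>0$, any fixed number $m$ of stages and any initial distribution on $S$, satisfies* (7) *for every bounded measurable $f$.*

**Proof:** In (5), $U_n$ and $V_n$ are running averages of uniformly bounded sequences, so they are uniformly bounded and have increments $O(1/n)$. The same is then true of $C_n$. Moreover, either $C_n=C_0$ or $C_n\ge s_d\varepsilon I_d$. Hence all $C_n$ lie in one nonrandom compact set of positive definite matrices, and Lemma 1 and Theorem 2 apply. □

*Remark.* Haario et al. (2006) also mention variants in which a later stage keeps a fixed covariance, or is updated only at prescribed times. These are covered by taking as parameter the tuple of the $m$ stage covariances, for which the proof of Lemma 1 is unchanged. By the triangle inequality, the norms of the first $N$ increments of this tuple sum to $O(\log N)$. So for each $j$ the increments are smaller than $1/j$ outside a set of times of density zero, and this is all that Step 2 requires.

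## 5 Conclusions

For a bounded target with bounded support and $\varepsilon>0$, the ergodicity of DRAM comes down to the martingale identity (8), used in two ways. Applied to a fixed nonnegative function, it bounds time averages by integrals, and this makes the adaptation negligible. Applied to the powers $P_C^kf$, it identifies the limit. The dependence of the acceptance probabilities on the covariance enters only through pointwise continuity, which is why additional stages cost nothing. The case $m=1$ is the ergodic theorem for AM of Haario et al. (2001).

Like the theorem it proves, the argument is qualitative. It gives no rate of convergence and no central limit theorem; for the latter, under further assumptions, see Andrieu and Moulines (2006) and Laitinen and Vihola (2024).
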